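\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Two Gaussian Moments Suffice: A Short Proof of the Equivalence between
Wide Networks and Weighted Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weighted Neural Tangent Kernel (WNTK) of Tan, Wu and Huang describes a wide
neural network trained with a separate learning rate for each parameter. Their main
theorem identifies the fully trained network with the WNTK regression estimator.
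However, complete proofs of such statements rely on an analysis of the dependence
between the forward and backward passes and on a bound for the Hessian. We give a
self-contained proof that replaces the first by the second moment of a Gaussian
quadratic form, and the second by the fourth moment of a Gaussian vector. The
regression formula then follows by eliminating one unknown from a linear relation.
We also recover their three supporting theorems, including the $d^{-1/2}$ bound on
the change of the kernel at width $d$.
\end{abstract}

\section{Introduction}

A wide Neural Network (NN) trained by gradient descent predicts like kernel regression
with the Neural Tangent Kernel (NTK) \cite{jacot,arora,lee}. Tan, Wu and Huang
\cite{tan} extended this to training in which the parameter $\theta_p$ has its own
learning rate $\eta a_p$. The relevant kernel is then the WNTK,
\[
\A(x,x')=\sum_p a_p\,\partial_{\theta_p}f(\theta,x)\,\partial_{\theta_p}f(\theta,x'),
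\]
and the equivalence is their main result (Theorem 4 of \cite{tan}).

Although the statement is simple, its proof needs two substantial inputs. One is the
convergence of the initial kernel when all widths grow \emph{together}. The proof in
\cite{tan} uses this but treats only widths that grow one after another. The other is
a local Lipschitz bound for the Jacobian, quoted from \cite{lee}. After these come a
convergence argument, a Gr\"onwall comparison with the linearized network, and an
explicit solution of the linear dynamics.

Our idea is that much weaker inputs suffice. There are three observations.

1. The kernel of one layer is a Gaussian quadratic form in the kernel of the previous
layer. Such a form increases the \emph{largest mean-square error of an entry} by at
most a constant factor, whatever the widths. So the easy forward induction already
gives the simultaneous limit, and the dependence between the forward and backward
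passes never arises.

2. Every backpropagated vector is a bounded matrix applied to the independent Gaussian
output layer. Its $\ell_4$ norm is therefore small, which keeps the gradient nearly
constant. No Hessian, tail bound or union bound over neurons is needed.

3. The change of the output is, up to a small error, $\A(x,\X)c$ with a single vector
$c$ for training and test inputs. Interpolation determines $c$. The linearized
dynamics need not be introduced or solved.

The contributions are as follows.

1. We prove the equivalence (\textbf{Theorem \ref{t4}}) from scratch. Beyond elementary
probability, we use only the expected norm of a Gaussian matrix. The entire argument
is Appendices \ref{app1} and \ref{app2} and the three lines after the theorem.

2. We recover Theorems 1--3 of \cite{tan}, under the same numbers
(\textbf{Theorems \ref{t1}--\ref{t3}}). The widths may grow in any manner at
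initialization, and the admissible range of step sizes is larger.

Section \ref{related} discusses earlier proofs, Section \ref{recap} fixes the setting,
and Section \ref{theory} presents the theorems.

\section{Related Work}\label{related}

Jacot et al.\ \cite{jacot} derived the limiting NTK by a forward induction with
sequential limits, and we use their recursion. Simultaneous limits were obtained by
controlling the reuse of each weight matrix in the backward pass: through Gaussian
conditioning for ReLU networks \cite{arora}, through tensor programs \cite{yang}, and
through a finite-width form of gradient independence \cite{terjek}. The last work
also treats the output layer as a Gaussian quadratic form. Closest to our first
observation is the perturbative computation of NTK fluctuations from the forward
recursion by Roberts, Yaida and Hanin \cite{roberts}. We need only a one-line
inequality in place of an expansion.

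Liu, Zhu and Belkin \cite{liu} explained near-linearity by bounding the Hessian through
norms of third-order tensors and $\ell_\infty$ norms of backpropagated vectors. Recent
treatments still use a bound of this kind, with a polylogarithmic factor
\cite{calvo,plenk}. The principle that these vectors must be spread over many neurons
is due to \cite{liu}, and using the randomness of the output layer to bound them is a
known device \cite{allenzhu}. Lemma \ref{l1} is a first-order, $\ell_4$ form of this
principle. With more derivatives of the activation, Huang and Yau \cite{huang} obtain
finer estimates of the kernel's motion.

Our convergence induction is the standard one \cite{du,lee,oymak}, and we claim no
novelty for it. That the parameters stay near the affine span of the initial gradients
is also familiar from comparisons with the linearized trajectory
\cite{chizat,bartlett,calvo}. Here it is read directly from the update rule. The
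shortest complete route we know in the literature combines \cite{yang}, \cite{liu} and
one of these comparisons. The three observations above replace these three components.

\section{Recap of WNTK}\label{recap}

Consider a network of depth $L\ge2$,
\[
z^0=x/\sqrt{d_0},\qquad h^l=W^lz^{l-1}\in\mathbb R^{d_l},\qquad
z^l=\sigma(h^l)/\sqrt{d_l},\qquad f(\theta,x)=h^L(x)-m(x).
\]
The parameters $\theta=(W^1,\dots,W^L)$ start at $\theta_0$, which has independent
$\mathcal N(0,1)$ entries. The offset $m(x)$ is not trained, is bounded in probability,
and may depend on $\theta_0$. Taking $m=0$ gives the plain network, and taking $m$ to be
the initial value of $h^L$ gives zero initial output. Standard parameterization and a
small output multiplier reduce to this setting by rescaling (Appendix \ref{remarks}).

The weights $a_p$ are independent of each other and of $\theta_0$. Those in layer $l$
have a fixed law with finite mean $\mu_l$, possibly a point mass. Put $D=\diag(a_p)$.
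The WNTK at time $t$ is
$\A_t(x,x')=\nabla f(\theta_t,x)^\top D\,\nabla f(\theta_t,x')$. The analytic WNTK is
$\A_\infty=\A^{(L)}_\infty$, where the subscript refers to infinite width and
\[
\A^{(1)}_\infty=\mu_1\Sigma^{(1)},\qquad
\A^{(l+1)}_\infty=\mu_{l+1}\Sigma^{(l+1)}+\A^{(l)}_\infty\dot\Sigma^{(l+1)}.
\]
Here $\Sigma^{(1)}(x,x')=x^\top x'/d_0$ and
\[
\Sigma^{(l+1)}(x,x')=\E\,\sigma(Z)\sigma(Z'),\qquad
\dot\Sigma^{(l+1)}(x,x')=\E\,\dot\sigma(Z)\dot\sigma(Z'),
\]
for a centered Gaussian pair $(Z,Z')$ whose covariance is $\Sigma^{(l)}$ on $(x,x')$.

For scalar output and training data $(\X,\Y)$ of size $n$, write $f_t=f(\theta_t,\cdot)$
and $g_t=f_t(\X)-\Y$. Adjusted gradient descent on the squared loss is
\begin{equation}\label{gd}
\theta_{t+1}=\theta_t-\eta\,D\,J(\theta_t)^\top g_t,
\end{equation}
where $J(\theta)$ has rows $\nabla f(\theta,x_i)^\top$. In statements about training, a
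kernel without arguments is its $n\times n$ matrix on $\X$, and $\A(x,\X)$ is a row
vector.

We write $U\lesssim V$, or $U=O(V)$, if for every $\delta>0$ there is a constant $C$
such that, for all large widths, $\|U\|\le CV$ with probability at least $1-\delta$.
The event is required to hold \emph{simultaneously} for all times and parameter values
in the stated range. The constant may depend on the fixed data of the problem,
including the test input, but not on the width.

\section{Theory: From Stability to Kernel Regression}\label{theory}

\subsection{Stability Analysis}

\begin{theorem}\label{t1}
\textbf{(Stability at Initialization).} Let $\sigma$ be Lipschitz and let $d_0,d_L$ be
fixed. For all $x,x'$,
\[
\A_0(x,x')\to\A_\infty(x,x')\,I_{d_L}\quad\text{in probability as }
\min(d_1,\dots,d_{L-1})\to\infty .
\]
\end{theorem}

\textbf{Proof Sketch.} The kernel of layer $l+1$ is the sum of two empirical averages
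and a Gaussian quadratic form in the error of layer $l$. The second moment of this form
closes an induction in $L^2$. See Appendix \ref{app1}.

\medskip
The theorem contains both the sequential limit and the limit of equal widths. For
training we take the assumptions of \cite{tan}.

\medskip
\textbf{Assumptions 1--4:}
\begin{enumerate}
\item $d_1=\dots=d_{L-1}=d$ and $d_L=1$.
\item The extreme eigenvalues of $\A_\infty$ on $\X$ satisfy
$0<\lambda_{\min}\le\lambda_{\max}$.
\item The training set is fixed and its inputs are distinct.
\item Both $\sigma$ and $\dot\sigma$ are Lipschitz.
\end{enumerate}
We call the learning rates \emph{admissible} if $a_p\ge0$, the step size is a fixed
$\eta\in(0,2/\lambda_{\max})$, and
\[
\eps:=a_{\max}\,d^{-1/4}\to0\quad\text{in probability},\qquad a_{\max}=\max_pa_p .
\]
The last condition is automatic for bounded weights. It corresponds to the width
requirement $d\ge Ca_{\max}^4$ in the proof of Theorem 2 of \cite{tan}.

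\begin{theorem}\label{t2}
\textbf{(Stability during Training).} Under Assumptions 1--4, with admissible learning
rates, put $c_t=-\eta\sum_{s<t}g_s$.

(i) With probability tending to one, $\theta_t$ and $c_t$ converge and $g_t\to0$. For
every fixed $x$, uniformly in $t$,
\begin{equation}\label{rep}
f_t(x)=f_0(x)+\A_0(x,\X)\,c_t+O(\eps).
\end{equation}

(ii) $\sup_t\|\A_t-\A_0\|_F\lesssim a_{\max}^2\,d^{-1/2}$.
\end{theorem}

\textbf{Proof Sketch.} A fourth moment shows that the gradient is nearly constant
(Lemma \ref{l1} in the Appendix). Hence the residual contracts, and summing the updates
gives (\ref{rep}). Applying the same fourth moment to the $n$ initial descent directions
gives (ii). See Appendices \ref{app2} and \ref{app2b}.

\medskip
In \cite{tan} the constant in (ii) is written $6K^3R_0/\lambda_{\min}$ for some $K>1$
and $R_0>0$, which is the same assertion.

\subsection{Equivalence between the Trained NN and WNTK Regression}

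Let $f^{\mathrm{lin}}_t$ be the output after $t$ steps of adjusted gradient descent on
the linearized model $f_0(x)+\nabla f(\theta_0,x)^\top(\theta-\theta_0)$.

\begin{theorem}\label{t3}
\textbf{(Lazy Regime).} Under the hypotheses of Theorem \ref{t2}, for every fixed
training or test input $x$, we have
$\sup_t|f_t(x)-f_t^{\mathrm{lin}}(x)|\lesssim\eps\to0$.
\end{theorem}

The proof is in Appendix \ref{app3}. The main theorem needs neither this result nor
Theorem \ref{t2}(ii).

\begin{theorem}\label{t4}
\textbf{(Equivalence).} Under the hypotheses of Theorem \ref{t2}, the fully trained
network $f^\star=\lim_tf_t$ exists with probability tending to one, and for every
fixed $x$,
\begin{equation}\label{main}
f^\star(x)=f_0(x)+\A_0(x,\X)\,\A_0^{-1}\bigl(\Y-f_0(\X)\bigr)+O(\eps).
\end{equation}
In particular, if the initial output on $\X\cup\{x\}$ is zero or tends to zero in
probability, then
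\[
f^\star(x)\to\A_\infty(x,\X)\,\A_\infty^{-1}\,\Y\quad\text{in probability as }d\to\infty .
\]
\end{theorem}

\textbf{Proof.} Let $c=\lim_tc_t$. Letting $t\to\infty$ in (\ref{rep}) on the training
inputs gives $\Y=f_0(\X)+\A_0c+O(\eps)$. By Theorem \ref{t1},
$\|\A_0^{-1}\|\lesssim1$ and $\|\A_0(x,\X)\|\lesssim1$. Solving for $c$ and substituting
into (\ref{rep}) at $x$ gives (\ref{main}), and Theorem \ref{t1} gives the limit. \done

\section{Conclusion}

The equivalence between a wide network and WNTK regression rests on a second moment, a
fourth moment and a contraction. With $a_p=1$, the same proof applies to the ordinary
NTK. As in \cite{tan}, the depth and the sample size are fixed, and we have not tracked
how the constants depend on them.

\begin{thebibliography}{99}\small
\bibitem{allenzhu} Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning
via over-parameterization. ICML, 2019.
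\bibitem{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact
computation with an infinitely wide neural net. NeurIPS, 2019.
\bibitem{bartlett} P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical
viewpoint. Acta Numerica, 2021.
\bibitem{calvo} S. Calvo-Ordo\~nez, J. Plenk, et al. A Gaussian process view on
observation noise and initialization in wide neural networks. AISTATS, 2026.
arXiv:2502.01556.
\bibitem{chizat} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable
programming. NeurIPS, 2019.
\bibitem{du} S. Du, X. Zhai, B. P\'oczos, A. Singh. Gradient descent provably optimizes
over-parameterized neural networks. ICLR, 2019.
\bibitem{huang} J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent
hierarchy. arXiv:1909.08156, 2019.
\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and
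generalization in neural networks. NeurIPS, 2018.
\bibitem{lee} J. Lee, L. Xiao, et al. Wide neural networks of any depth evolve as linear
models under gradient descent. NeurIPS, 2019.
\bibitem{liu} C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models:
when and why the tangent kernel is constant. NeurIPS, 2020.
\bibitem{oymak} S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning:
gradient descent takes the shortest path? ICML, 2019.
\bibitem{plenk} J. Plenk, S. Calvo-Ordo\~nez, et al. The neural tangent kernel for
classification. arXiv:2605.17606, 2026.
\bibitem{roberts} D. Roberts, S. Yaida, B. Hanin. The Principles of Deep Learning
Theory. arXiv:2106.10165, 2021.
\bibitem{tan} L. Tan, S. Wu, X. Huang. Weighted neural tangent kernel: a generalized and
improved network-induced kernel. arXiv:2103.11558, March 2021.
\bibitem{terjek} D. Terj\'ek, D. Gonz\'alez-S\'anchez. MLPs at the EOC: concentration of
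the NTK. arXiv:2501.14724, 2025.
\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random
matrices. arXiv:1011.3027, 2010.
\bibitem{yang} G. Yang. Tensor programs II: neural tangent kernel for any architecture.
arXiv:2006.14548, 2020.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm,
and $\|\cdot\|_4$ the $\ell_4$ norm. For the coordinate-wise product $\odot$ we have
$\|y\odot y'\|\le\|y\|_4\|y'\|_4$. Also $\|y\|_4\le\|y\|$.
\item A subscript $0$ denotes the value at initialization, and $\alpha=a_{\max}$.
\item We cite one result: a $k\times k'$ matrix $W$ with independent $\mathcal N(0,1)$
entries satisfies $\E\|W\|\le\sqrt k+\sqrt{k'}$ \cite[Theorem 5.32]{vershynin}.
\end{itemize}

\subsection{Proof of Theorem 1}\label{app1}

Everything here is evaluated at $\theta_0$. Suppose first that the weights are bounded
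and $\dot\sigma$ is continuous. For a hidden layer $l$, put
\[
s_j=\sigma(h^l_j(x))\,\sigma(h^l_j(x')),\qquad
\dot s_{jj'}=\dot\sigma(h^l_j(x))\,\dot\sigma(h^l_{j'}(x')).
\]

\emph{Averages.} Let $\xi_j$ be i.i.d.\ with a fixed square-integrable law, and
independent of $W^1,\dots,W^l$. We claim that, in $L^2$,
\begin{equation}\label{lln}
\frac1{d_l}\sum_j\xi_js_j\to(\E\xi_1)\,\Sigma^{(l+1)}(x,x'),\qquad
\frac1{d_l}\sum_j\xi_j\dot s_{jj}\to(\E\xi_1)\,\dot\Sigma^{(l+1)}(x,x').
\end{equation}
Given $W^1,\dots,W^{l-1}$, the pairs $(h^l_j(x),h^l_j(x'))$ are i.i.d.\
$\mathcal N(0,Q^l)$, where $Q^l$ is the Gram matrix of $z^{l-1}(x),z^{l-1}(x')$. Their
moments are bounded uniformly in the widths, since $\sigma$ grows at most linearly and,
by Jensen's inequality,
$\E|h^{l+1}_1|^{2\nu}=C_\nu\E\|z^l\|^{2\nu}\le C_\nu\E|\sigma(h^l_1)|^{2\nu}$ for
$\nu\ge1$. So each average is within $Cd_l^{-1/2}$ in $L^2$ of its conditional mean,
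which is a continuous function of $Q^l$. If $Q^l\to\Sigma^{(l)}$ in probability, this
mean tends to the stated limit in probability, and in $L^2$ by the moment bounds. Now
$Q^1=\Sigma^{(1)}$, and the case $\xi_j=1$ gives $Q^{l+1}\to\Sigma^{(l+1)}$. This proves
(\ref{lln}) by induction.

\emph{The kernel.} Let $\A^{(l)}_{jj'}=\nabla h^l_j(x)^\top D\,\nabla h^l_{j'}(x')$, and
write
\[
\A^{(l)}=\diag(\beta_j)+E^l,\qquad e_l=\max_{j,j'}\|E^l_{jj'}\|_{L^2}.
\]
For $l\ge2$ we take $\beta_j=\A^{(l)}_\infty(x,x')$. The matrix $\A^{(1)}$ is diagonal
and does not depend on $\theta_0$, so for $l=1$ we take $\beta_j=\A^{(1)}_{jj}$ and have
$e_1=0$. In both cases the $\beta_j$ are i.i.d., bounded, independent of $\theta_0$, and
have mean $\A^{(l)}_\infty(x,x')$.

Let $W=W^{l+1}$, with weights $a_{kj}$, and put $M_{jj'}=\dot s_{jj'}E^l_{jj'}$. The
chain rule gives
\[
\A^{(l+1)}_{kk'}=\frac{\delta_{kk'}}{d_l}\sum_ja_{kj}s_j
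+\frac1{d_l}\sum_jW_{kj}W_{k'j}\beta_j\,\dot s_{jj}
+\frac1{d_l}\sum_{j,j'}W_{kj}M_{jj'}W_{k'j'} .
\]
By (\ref{lln}), the first two terms together tend to
$\delta_{kk'}\A^{(l+1)}_\infty(x,x')$ in $L^2$. This is uniform in $k,k'$, because their
law depends only on whether $k=k'$. In the third term $W$ is independent of $M$, so
Wick's formula gives
\[
\E\Bigl(\frac1{d_l}\sum_{j,j'}W_{kj}M_{jj'}W_{k'j'}\Bigr)^2
\le\frac{\E(\operatorname{tr}M)^2+2\,\E\|M\|_F^2}{d_l^2}
\le3\,\|\dot\sigma\|_\infty^4\,e_l^2 .
\]
Thus $e_{l+1}\le\sqrt3\,\|\dot\sigma\|_\infty^2\,e_l+o(1)$, and $e_L\to0$, as required.

\emph{Unbounded weights.} Replacing $a_p$ by $a_p1_{|a_p|\le T}$ changes $\A^{(L)}_{kk'}$
in $L^1$ by at most
\[
\max_p\E\bigl[|a_p|1_{|a_p|>T}\bigr]\cdot
\E\bigl[\|\nabla h^L_k(x)\|\,\|\nabla h^L_{k'}(x')\|\bigr].
\]
The second factor stays bounded by the case $D=I$. Let $T\to\infty$, noting that the
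limit kernel is linear in the $\mu_l$.

\emph{Discontinuous $\dot\sigma$} (not needed for Theorems \ref{t2}--\ref{t4}). Define
gradients by the chain rule with a bounded Borel version of $\dot\sigma$. Only the
continuity used for (\ref{lln}) needs a check. If $\Sigma^{(l)}(x,x)>0$, replace
$\dot\sigma$ in the factor at $x$ by a mollification. This makes an arbitrarily small
error in Gaussian $L^1$, uniformly over variances near $\Sigma^{(l)}(x,x)$. If
$\Sigma^{(l)}(x,x)=0$, that factor is constant, since $h^l(x)=0$ at every width. Indeed,
for $l=1$ we have $x=0$, and for $l>1$ either $\sigma\equiv0$ or
$\Sigma^{(l-1)}(x,x)=0=\sigma(0)$. Treat $x'$ likewise. \done

\subsection{Proof of Theorem 2(i)}\label{app2}

Let $v=(W^L_0)^\top\sim\mathcal N(0,I_d)$. If a random $d\times d$ matrix $B$ is
independent of $v$, then, given $B$, each coordinate of $Bv$ is a centered Gaussian of
variance at most $\|B\|^2$. Hence $\E[\|Bv\|_4^4\mid B]\le3d\|B\|^4$, and Markov's
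inequality gives
\begin{equation}\label{flat}
\|Bv/\sqrt d\|_4\lesssim d^{-1/4}\|B\| .
\end{equation}

\begin{lemma}\label{l1}
\textbf{(Nearly Constant Gradient).} Fix $x$. On the ball
$\|\theta-\theta_0\|\le\sqrt d$, each $h^l$ is $O(1)$-Lipschitz in $\theta$, and
\[
\|\nabla f(\theta,x)-\nabla f(\theta_0,x)\|
\lesssim d^{-1/2}\|\theta-\theta_0\|+d^{-1/4}\sum_{l<L}\|h^l-h^l_0\|_4
\lesssim d^{-1/4}\|\theta-\theta_0\| .
\]
\end{lemma}

\textbf{Proof.} On the ball, $\|W^l\|\lesssim\sqrt d$ by the cited bound and Markov's
inequality. By induction,
$\|z^l\|\le|\sigma(0)|+\|\dot\sigma\|_\infty d^{-1/2}\|W^l\|\|z^{l-1}\|\lesssim1$. For
the differences between any two points of the ball,
\[
\|\Delta h^l\|\lesssim\|\Delta\theta\|+\sqrt d\,\|\Delta z^{l-1}\|,\qquad
\sqrt d\,\|\Delta z^l\|\lesssim\|\Delta h^l\|,\qquad \Delta z^0=0 .
\]
So $\|\Delta h^l\|\lesssim\|\Delta\theta\|$ and
$\|\Delta z^l\|\lesssim d^{-1/2}\|\Delta\theta\|$.

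Backpropagation reads $\nabla_{W^l}f=\gamma^l(z^{l-1})^\top$, where
\[
\gamma^L=1,\qquad b^l=d^{-1/2}(W^{l+1})^\top\gamma^{l+1},\qquad
\gamma^l=\dot\sigma(h^l)\odot b^l .
\]
All these vectors have norm $O(1)$ on the ball. Unrolling the recursion at $\theta_0$
gives $b^l_0=Bv/\sqrt d$, where $\|B\|\lesssim1$ and $B$ depends only on the hidden
layers. By (\ref{flat}), $\|b^l_0\|_4\lesssim d^{-1/4}$. Now let $\Delta$ be the change
from $\theta_0$ to $\theta$. Since
$\Delta\gamma^l=\dot\sigma(h^l)\odot\Delta b^l+\Delta\dot\sigma(h^l)\odot b^l_0$ and
$\dot\sigma$ is Lipschitz,
\[
\|\Delta\gamma^l\|\lesssim\|\Delta\gamma^{l+1}\|+d^{-1/2}\|\Delta\theta\|
+d^{-1/4}\|\Delta h^l\|_4 .
\]
Iterate from $\Delta\gamma^L=0$ and use
$\|\Delta\nabla_{W^l}f\|_F\lesssim\|\Delta\gamma^l\|+\|\Delta z^{l-1}\|$. This is the
first inequality. The second follows from $\|\Delta h^l\|_4\le\|\Delta h^l\|$. \done

\textbf{Proof of (i).} Put $G(w,x)=\nabla f(\theta_0+D^{1/2}w,x)^\top D^{1/2}$, and let
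$G(w)$ have rows $G(w,x_i)$. The iterates (\ref{gd}) are $\theta_t=\theta_0+D^{1/2}w_t$,
where
\[
w_0=0,\qquad w_{t+1}=w_t-\eta\,G(w_t)^\top g_t,\qquad \A_t=G(w_t)G(w_t)^\top .
\]
By Theorem \ref{t1}, $\|G(0,x)\|^2=\A_0(x,x)\lesssim1$. For any fixed $R$ we have
$\sqrt\alpha R\le\sqrt d$ with probability tending to one, so Lemma \ref{l1} gives
\begin{equation}\label{drift}
\sup_{\|w\|\le R}\|G(w,x)-G(0,x)\|\lesssim\sqrt\alpha\cdot d^{-1/4}\cdot\sqrt\alpha=\eps .
\end{equation}

Fix $\delta>0$. Given the hidden layers, $h^L_0(x)$ is a centered Gaussian of variance
$\|z^{L-1}_0(x)\|^2\lesssim1$. So there is $R_0$ with $\|g_0\|\le R_0$ with probability at
least $1-\delta$ for large $d$. Choose constants
\[
K>\sqrt{\lambda_{\max}},\qquad \|I-\eta\A_\infty\|<q<1,\qquad R=\eta KR_0/(1-q).
\]
By Theorem \ref{t1} and (\ref{drift}), with probability tending to one,
\[
\|G(w)\|\le K,\qquad\|I-\eta\,G(w')G(w)^\top\|\le q\qquad
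\text{whenever }\|w\|,\|w'\|\le R .
\]
On these events, suppose that $\|w_s\|\le R$ and $\|g_s\|\le q^sR_0$ for all $s\le t$,
as is true for $t=0$. Then $\|w_{t+1}\|\le\eta KR_0\sum_{s\le t}q^s\le R$, and
\[
g_{t+1}=\int_0^1\Bigl[I-\eta\,G\bigl((1-\tau)w_t+\tau w_{t+1}\bigr)G(w_t)^\top\Bigr]
g_t\,d\tau
\]
has norm at most $q^{t+1}R_0$. So both bounds hold for all $t$. Hence $g_t\to0$, and
$w_t$ and $c_t$ converge. As $\delta$ is arbitrary, this happens with probability
tending to one, and $\sum_s\|g_s\|\lesssim1$.

Summing the updates and using (\ref{drift}), we get
\begin{equation}\label{span}
w_t=-\eta\sum_{s<t}G(w_s)^\top g_s=G(0)^\top c_t+O(\eps).
\end{equation}
By (\ref{drift}) and (\ref{span}),
$f_t(x)-f_0(x)=\int_0^1G(\tau w_t,x)\,w_t\,d\tau=G(0,x)G(0)^\top c_t+O(\eps)$, which is
(\ref{rep}). \done

\subsection{Proof of Theorem 2(ii)}\label{app2b}

We improve the estimate $\|\Delta h^l\|_4\le\|\Delta h^l\|$ along the trajectory. Note
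that $1\lesssim\|\A_0\|\le\alpha\|J(\theta_0)\|^2\lesssim\alpha$. Put
\[
u=D^{1/2}G(0)^\top c_t=\sum_{i=1}^nc_{t,i}\,D\nabla f(\theta_0,x_i).
\]
Then $\|u\|\lesssim\sqrt\alpha$, and
$\|\theta_t-\theta_0-u\|\lesssim\sqrt\alpha\,\eps$ by (\ref{span}).

Fix $x$. For $l<L$, let $H^l=H^l(x)$ be the Jacobian of $h^l(x)$ at $\theta_0$. It
depends only on the hidden layers, vanishes on the coordinates of the output layer, and
has norm $O(1)$ by Lemma \ref{l1}. Therefore
\[
H^lD\nabla f(\theta_0,x_i)=Bv/\sqrt d,\qquad
B=H^l\,D\,H^{L-1}(x_i)^\top\diag\bigl(\dot\sigma(h^{L-1}_0(x_i))\bigr),
\]
where $B$ is independent of $v$ and $\|B\|\lesssim\alpha$. Apply (\ref{flat}) to these
$n$ vectors. Since $\|c_t\|\lesssim1$, the triangle inequality gives
$\|H^lu\|_4\lesssim\eps$ for all $t$ at once.

Let $\Delta$ be the change from $\theta_0$ to $\theta_0+u$, and put
$r^l=\Delta h^l-H^lu$. Then $r^1=0$ and, for $l+1<L$,
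\[
r^{l+1}=\Delta W^{l+1}\Delta z^l+d^{-1/2}W^{l+1}_0
\bigl[\sigma(h^l_0+H^lu+r^l)-\sigma(h^l_0)-\dot\sigma(h^l_0)\odot H^lu\bigr].
\]
By Assumption 4, the $j$-th coordinate of the bracket is at most
$C(|r^l_j|+(H^lu)_j^2)$ in absolute value. Thus
$\|r^{l+1}\|\lesssim\alpha d^{-1/2}+\|r^l\|+\|H^lu\|_4^2$, and $\|r^l\|\lesssim\eps$ for
all $l<L$. It follows that
\[
\|h^l(\theta_t)-h^l_0\|_4\lesssim\|H^lu\|_4+\|r^l\|+\|\theta_t-\theta_0-u\|
\lesssim\sqrt\alpha\,\eps .
\]
The first inequality of Lemma \ref{l1} now gives
\[
\|G(w_t,x)-G(0,x)\|\lesssim\sqrt\alpha\,
\bigl(d^{-1/2}\sqrt\alpha+d^{-1/4}\sqrt\alpha\,\eps\bigr)\lesssim\alpha^2d^{-1/2}.
\]
Since $\A_t=G(w_t)G(w_t)^\top$, $\|G(w_t)\|\lesssim1$ and $n$ is fixed, (ii) follows.
\done

\subsection{Proof of Theorem 3}\label{app3}

The linearized model satisfies $f^{\mathrm{lin}}_t(x)=f_0(x)+\A_0(x,\X)\bar c_t$, where
$\bar c_0=0$ and $\bar c_{t+1}=\bar c_t-\eta(g_0+\A_0\bar c_t)$. By (\ref{rep}) on $\X$,
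\[
c_{t+1}=c_t-\eta g_t=c_t-\eta(g_0+\A_0c_t)+O(\eps).
\]
Hence $\|c_{t+1}-\bar c_{t+1}\|\le q\|c_t-\bar c_t\|+O(\eps)$, and
$\sup_t\|c_t-\bar c_t\|\lesssim\eps$. Now apply (\ref{rep}) at $x$. \done

\subsection{Remarks on the Setting}\label{remarks}

\textbf{Other weights.} Theorems \ref{t2}--\ref{t4} use the layer-wise laws only through
the convergence of the initial kernel. They therefore hold for any admissible weights,
deterministic or independent of $\theta_0$, for which that kernel converges in
probability to a deterministic limit that is positive definite on $\X$.

\textbf{Standard parameterization.} Suppose that the trained matrices are
$V^l=\sigma_wW^l/\sqrt{d_{l-1}}$, with variance $\sigma_w^2$ over the fan-in as in
\cite{lee}, and that the learning rates are $\eta a_p/d$. This is exactly (\ref{gd}) for
our network with input $\sigma_wx$, activation $\sigma_w\sigma$ and weights
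$a_pd_{l-1}/(d\sigma_w^2)$ in layer $l$. The kernel normalized by $1/d$, as in
\cite{tan}, is our $\A_t$. The kernel is linear in the weights, so Theorem \ref{t1}
gives its limit, with means $(0,\mu_2,\dots,\mu_L)/\sigma_w^2$. Assumption 2 then refers
to this limit, and the previous remark applies. The disappearance of the first layer is
also noted in \cite{calvo}.

\textbf{Small output multiplier.} The experiments of \cite{tan} make the initial output
small by using $\kappa f$, following \cite{arora}. Training $\kappa f$ on $\Y$ with step
$\eta/\kappa^2$ is the same as training $f$ on $\Y/\kappa$ with step $\eta$. By
(\ref{main}), the final prediction is
\[
\A_0(x,\X)\A_0^{-1}\Y+\kappa\bigl[f_0(x)-\A_0(x,\X)\A_0^{-1}f_0(\X)\bigr]+O(\eps).
\]
It tends in probability to the WNTK regression estimator as $d\to\infty$ and then
$\kappa\to0$.

\textbf{Step size.} The thresholds in \cite{tan} are $2/(\lambda_{\min}+\lambda_{\max})$
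and $1/\|DJ(\theta_0)^\top J(\theta_0)\|$. The second is at most $1/\|\A_0\|$, which
tends to $1/\lambda_{\max}$. Both lie below our threshold $2/\lambda_{\max}$.

\textbf{Gradient flow.} The results also hold for $\dot w_t=-\eta G(w_t)^\top g_t$ with
any $\eta>0$. Take $R=3KR_0/\lambda_{\min}$. With probability tending to one,
$GG^\top\succeq(\lambda_{\min}/2)I$ on the ball of radius $R$. While $w_t$ is in the ball,
$\|g_t\|\le R_0e^{-\eta\lambda_{\min}t/2}$, so the path has length at most $2R/3$ and
never leaves. Sums over time become integrals, and Appendix \ref{app3} becomes
$\frac{d}{dt}(c_t-\bar c_t)=-\eta\A_0(c_t-\bar c_t)+O(\eps)$.

\textbf{Rates.} Appendix \ref{app2b} applies unchanged to $(\tau w_t,\tau c_t)$,
uniformly in $\tau\in[0,1]$. Using its bound in place of (\ref{drift}) improves the
errors in (\ref{span}), (\ref{rep}) and Theorems \ref{t3} and \ref{t4} to
$O(a_{\max}^2d^{-1/2})$.

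The rate $d^{-1/2}$ cannot be obtained by quoting Lemma 1 of \cite{tan}, which fails as
stated there. In our coordinates it makes $\nabla_{W^{L-1}}f$ Lipschitz in $W^{L-1}$ with
constant $O(d^{-1/2})$ for $L\ge3$. Take $L=3$, $\sigma=\sin$ and $x\ne0$, and write
$h=h_0^{L-1}$, $z=z_0^{L-2}$. Moving row $j$ of $W^{L-1}$ along $z/\|z\|$ gives the second
derivative $-d^{-1/2}\|z\|^2v_j\sin h_j$. But $\|z\|$ has a positive limit and
$\max_j|v_j\sin h_j|\to\infty$ in probability. Appendix \ref{app2b} avoids this
obstruction because training spreads its effect over many neurons.

\end{document}
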